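\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\sph}{\mathbb{S}^{m-1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dnd}{\delta^{\mathtt{nd}}}
\newcommand{\rco}{\rho^{\mathtt{co}}}
\newcommand{\mtr}{\mathsf{T}}
\DeclareMathOperator{\Co}{Co}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of the Eventual Convexity\\ of Level-sets of Probability Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic constraint can have a non-convex feasible set even when the underlying random inequalities are convex in the decision. Laguel, van Ackooij, Malick and Matiussi Ramalho proved that, for elliptical distributions and under generalized concavity assumptions, the feasible set is convex above an explicit safety level. We give a short, self-contained proof of their theorem. It rests on one observation: the convex hull of a set of large probability contains a ball whose radius is a one-dimensional quantile. This replaces the auxiliary estimates of the original proof and also lowers the threshold. The original threshold follows from one inclusion of events. We also treat the companion theorem for copul\ae, and we illustrate the threshold on two examples.
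\end{abstract}

\section{Introduction}

\subsection{Chance constraints at high safety levels}

Let $X$ be a real vector space of decisions, $\xi$ a random vector in $\RR^m$, and $g\colon X\times\RR^m\to\RR^k$ a map. For a safety level $p\in[0,1]$, put
\[
\phi(x):=\prb[g(x,\xi)\le 0],\qquad M(p):=\{x\in X:\phi(x)\ge p\}.
\]
Pr\'ekopa's theory \cite{Prekopa} makes every $M(p)$ convex when $g$ is jointly quasi-convex and $\xi$ is log-concave. Without joint quasi-convexity, one asks for \emph{eventual convexity}, that is, convexity of $M(p)$ for all $p$ above some threshold. The model case is a single linear inequality with Gaussian coefficients \cite{Kataoka}. Separable constraints were studied in \cite{HS08} for independent components, and in \cite{HS11,vA15} for components linked by a copula. Van Ackooij and Malick \cite{vAM} treated non-linear $g$ with elliptical $\xi$.

Laguel, van Ackooij, Malick and Matiussi Ramalho \cite{LAMR} extended both lines of work by means of transforming functions. Our subject is their main theorem, on elliptical distributions \cite[Theorem~11]{LAMR}. The only proof we know is theirs, which follows \cite[Theorem~4.1]{vAM}. More recent results, such as \cite{ZL25,ZL26}, concern other structures and distributions.

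\subsection{Idea of the proof, contributions, and outline}\label{sec:idea}

We keep the plan of \cite{vAM,LAMR}: show that $\phi$ is concave on a convex set $C$, then use a separating hyperplane to show that $M(p)\subseteq C$. The first part is their argument in condensed form. The simplification lies in the second part, where the threshold arises.

In \cite{LAMR}, that part first places the mean in the interior of the convex hull of the admissible outcomes, by \cite[Corollary~2.1]{vAM}. It then distinguishes the directions in which the radial function is finite, and supports the hull at a boundary point. Finally, it bounds the probability of the resulting half-space by the Beta-function estimate \cite[Theorem~2.2]{vAM} and inverts that bound.

We separate an arbitrary point \emph{outside} the hull, and we do not estimate the probability of the half-space. By rotational invariance, this probability is a value of the marginal distribution function $H$ (Lemma~\ref{lem:ball}). This has three consequences.
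\begin{itemize}
\item The interior-point result, the distinction between directions, the half-space estimate and its inversion are no longer needed for convexity. We use no result of \cite{vAM,LAMR}. Our tools are separation in $\RR^m$ and Fubini's theorem.
\item The threshold becomes a single value of $H$, with no auxiliary parameter to optimize. The Beta function appears only at the end, to check that this value is at most the threshold of \cite{LAMR}.
\item The radial distribution need not have a density or a strictly increasing distribution function, and $X$ needs no topology.
\end{itemize}

The ingredients are classical. Reducing a half-space to one dimension is the device used for linear constraints \cite{Kataoka}. Bounding the probability of a set by that of an enclosing half-space is standard; see for instance \cite{SO}. Lemma~\ref{lem:ball} is a form of the known fact that the depth regions of Tukey \cite{Tukey} are balls for spherical distributions \cite[Example~2]{NSW}. For Gaussian vectors we claim no novelty for the lower threshold, which is already stated for a quadratic constraint in \cite[Remark~3]{LAMR}. Our contribution is to show that these facts suffice for the general theorem.

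Section~\ref{sec:tools} contains two lemmas. Section~\ref{sec:main} proves the main theorem and, for completeness, its companion for copul\ae. Section~\ref{sec:examples} gives examples, which the proofs do not use.

\section{Generalized concavity and sets of large probability}\label{sec:tools}

This section provides one lemma for each of the two parts of the proof.

\subsection{Composition of generalized concave functions}

The first notion below is due to Tamm \cite{Tamm}, and the second to \cite{LAMR}.

\begin{definition}[$G$-concavity and concavity-$G^{-1}$]
Let $C$ be a convex set, $J\subseteq(-\infty,\infty]$ an interval, and $G\colon J\to\RR$ continuous and strictly monotonic. A map $Q\colon C\to J$ is \emph{$G$-concave} if
\[
Q(\lambda x+(1-\lambda)y)\ge G^{-1}\big(\lambda G(Q(x))+(1-\lambda)G(Q(y))\big)
\qquad\text{for all }x,y\in C,\ \lambda\in[0,1].
\]
A map $F\colon J\to\RR$ is \emph{concave-$G^{-1}$} if $F\circ G^{-1}$ is concave on the interval $G(J)$.
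\end{definition}

Neither notion changes when $G$ is replaced by $-G$. We may therefore take $G$ increasing, in which case $G$-concavity of $Q$ means concavity of $G\circ Q$. The factorization in the next proof is the guiding idea of \cite{LAMR}.

\begin{lemma}[Composition]\label{lem:comp}
If $Q$ is $G$-concave, and $F$ is nondecreasing and concave-$G^{-1}$, then $F\circ Q$ is concave.
\end{lemma}

\begin{proof}
With $G$ increasing, $F\circ Q=(F\circ G^{-1})\circ(G\circ Q)$ is a nondecreasing concave function of a concave function.
\end{proof}

\subsection{A ball inside the convex hull}\label{sec:ball}

Let $m\ge2$. Let $\zeta$ be uniform on the unit sphere $\sph$, and let $\R\ge0$ be a random variable independent of $\zeta$. Write $F_\R$ for its distribution function, with $F_\R(\infty)=1$, and set
\[
Z:=\R\zeta,\qquad H(r):=\prb[Z_1\le r].
\]
By rotational invariance, $u^\mtr Z$ has distribution function $H$ for every $u\in\sph$.

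We denote the convex hull by $\Co$. We use the separation theorem in the following form \cite[Theorem~11.3]{Rock}: if $A\subseteq\RR^m$ is convex and $a\notin A$, then some $u\in\sph$ satisfies $u^\mtr z\le u^\mtr a$ for all $z\in A$.

\begin{lemma}[Ball in the convex hull]\label{lem:ball}
Let $s>0$ satisfy $H(s)<1$, and let $K\subseteq\RR^m$ be a Borel set with $\prb[Z\in K]\ge H(s)$. Then $\Co(K)$ contains every point $a$ with $\|a\|<s$.
\end{lemma}

\begin{proof}
Suppose that $\|a\|<s$ and $a\notin\Co(K)$. By separation, $K\subseteq\{z:u^\mtr z\le\|a\|\}$ for some $u\in\sph$. Hence $H(s)\le\prb[Z\in K]\le H(\|a\|)$, and the slab $\{z:\|a\|<z_1<s\}$ has probability zero. This is impossible: the slab meets every centered sphere of radius greater than $s$ in a nonempty relatively open set, and $\prb[\R>s]\ge1-H(s)>0$.
\end{proof}

\section{Eventual convexity of chance constraints}\label{sec:main}

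We now consider the two structures studied in \cite{LAMR}, starting with the main one.

\subsection{Non-linear constraints with elliptically distributed random vectors}

Let each component of $g$ be convex in the first argument and continuous in the second. Let $\xi$ be elliptical, that is, $\xi=\mu+LZ$ with $\mu\in\RR^m$, $L$ an invertible matrix, and $Z=\R\zeta$ as in Section~\ref{sec:ball}. The closed set
\[
K(x):=\{z\in\RR^m: g(x,\mu+Lz)\le0\}
\]
satisfies $\phi(x)=\prb[Z\in K(x)]$. For $v\in\sph$, the two radial functions of \cite{LAMR} are
\[
\rho(x,v):=\sup\{t\ge0: tv\in K(x)\},\qquad
\rco(x,v):=\sup\{t\ge0: tv\in\Co(K(x))\}.
\]

We fix a convex set $C\subseteq X$ and assume that, for $x\in C$, the set $K(x)$ contains $0$ and is star-shaped about $0$. This belongs to the framework of \cite[Section~3.1]{LAMR}, where it is the condition for the radial representation of $\phi$. The restriction $m\ge2$ is also implicit there, since equation \eqref{eq:beta} below requires it.

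\begin{theorem}[Eventual convexity in the elliptical case]\label{thm:main}
In this framework, suppose that:
\begin{enumerate}
\item for some $t^*>0$, the set $C$ contains every $x$ such that $\rho(x,v)\ge t^*$ for all $v\in\sph$;
\item for each $v\in\sph$ there is a continuous, strictly monotonic function $G_v$, defined on an interval containing $\rho(C\times\{v\})$, such that $\rho(\cdot,v)$ is $G_v$-concave on $C$ and $F_\R$ is concave-$G_v^{-1}$;
\item for some $p_0\in[0,1]$ and $\dnd>0$, we have $\dnd\rho(x,v)\ge\rco(x,v)$ for all $x\in M(p_0)$ and $v\in\sph$.
\end{enumerate}
Then $\phi$ is concave on $C$, and $M(p)$ is convex whenever
\begin{equation}\label{eq:new}
p\ge\max\big(p_0,\,H(\dnd t^*)\big).
\end{equation}
In particular, for any $q\in(0,\frac12)$, the set $M(p)$ is convex whenever $p\ge\max(p_0,p(t^*,q))$, where
\begin{equation}\label{eq:old}
p(t^*,q):=\Big(\frac12-q\Big)F_\R\Big(\frac{\dnd t^*}{\delta(q)}\Big)+\frac12+q
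\end{equation}
and $\delta(q)$ is the solution $\delta\in(0,1)$ of
\begin{equation}\label{eq:beta}
\mathfrak B_i\Big(\frac{m-1}2,\frac12,1-\delta^2\Big)=(1-2q)\,\mathfrak B_c\Big(\frac{m-1}2,\frac12\Big).
\end{equation}
Here $\mathfrak B_i(a,b,y)=\int_0^y w^{a-1}(1-w)^{b-1}\,dw$ and $\mathfrak B_c(a,b)=\mathfrak B_i(a,b,1)$.
\end{theorem}

\begin{proof}
Put $s:=\dnd t^*$.

\smallskip\noindent\textit{Concavity on $C$.}
For $x\in C$ the set $K(x)$ is closed and star-shaped, so $\R\zeta\in K(x)$ if and only if $\R\le\rho(x,\zeta)$. By independence and Fubini's theorem,
\[
\phi(x)=\mathbb E\big[F_\R(\rho(x,\zeta))\big].
\]
Each function $F_\R(\rho(\cdot,v))$ is concave on $C$, by assumption~2 and Lemma~\ref{lem:comp}. Hence so is their average~$\phi$.

\smallskip\noindent\textit{Convexity of $M(p)$.}
The set $M(1)$ is convex: if $g(\cdot,\xi)\le0$ holds almost surely at two points, then it holds almost surely on the segment between them. So let $p<1$ satisfy \eqref{eq:new}, and take $x\in M(p)$. Since $H(s)\le p<1$ and $\prb[Z\in K(x)]\ge p$, Lemma~\ref{lem:ball} gives $\rco(x,v)\ge s$ for all $v$. Then $\rho(x,v)\ge t^*$ for all $v$ by assumption~3, and $x\in C$ by assumption~1. Thus $M(p)=\{x\in C:\phi(x)\ge p\}$, which is convex.

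\smallskip\noindent\textit{The threshold \eqref{eq:old}.}
The density of $\zeta_1$ is proportional to $(1-t^2)^{(m-3)/2}$ on $(-1,1)$. After the substitution $w=1-t^2$, equation \eqref{eq:beta} therefore reads $\prb[\zeta_1>\delta(q)]=\frac12-q$. The independent events $\zeta_1>\delta(q)$ and $\R>s/\delta(q)$ together imply $Z_1>s$, so
\[
1-H(s)\ \ge\ \Big(\frac12-q\Big)\Big(1-F_\R\Big(\frac{s}{\delta(q)}\Big)\Big)\ =\ 1-p(t^*,q).
\]
Hence $p\ge\max(p_0,p(t^*,q))$ implies \eqref{eq:new}.
\end{proof}

\begin{remark}[Relation to the original statements]
The concavity assertion is \cite[Theorem~10]{LAMR}, and the last assertion is \cite[Theorem~11]{LAMR}, where $1-\delta^2$ is written $\sin^2(\arccos\delta)$. That paper requires $p_0\ge\frac12$, which we do not need. It also assumes that $\rho(\cdot,v)$ is continuous on $C$. The set $\rho(C\times\{v\})$ is then an interval, so its hypothesis on $G_v$ is a special case of assumption~2.
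\end{remark}

\begin{remark}[Where star-shapedness is needed]
It is enough that $K(x)$ be star-shaped about $0$ for $x$ in $D:=\{x:\rho(x,v)\ge t^*\text{ for all }v\}$. Indeed, $D$ is then the set of those $x$ for which $K(x)$ contains the centered closed ball of radius $t^*$. This set is convex because $g$ is convex in $x$, so the theorem applies with $D$ in place of $C$. The weaker condition holds automatically when all the sets $K(x)$ are convex.
\end{remark}

\subsection{Separable constraints with a copula}

Now let $g(x,z)=z-h(x)$ with $h\colon X\to\RR^m$. Let $\xi$ have marginal distribution functions $F_1,\dots,F_m$ and copula $\mathcal C$, so that
\[
\phi(x)=\mathcal C\big(F_1(h_1(x)),\dots,F_m(h_m(x))\big).
\]
The same two steps prove \cite[Theorem~13]{LAMR}, with the coordinate half-spaces taking the place of Lemma~\ref{lem:ball}. Here we only shorten the original argument. We state the hypotheses in the form in which that argument uses them.\footnote{The printed statement has the endpoint $\hat G_i(b_i)$, which is undefined unless $b_i\in[0,1]$; its proof needs $\hat G_i(F_i(b_i))$. That proof also uses ``$F_i$ is $\hat G_i$-concave-$G_i^{-1}$'' in the sense of our assumption~2. We take all intervals to be those on which the inverses are applied.}

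\begin{theorem}[Eventual convexity in the separable case]
Let $b\in\RR^m$ be such that $C:=\{x:h(x)\ge b\}$ is convex. For each $i$, let $G_i\colon[b_i,\infty)\to\RR$ and $\hat G_i\colon[F_i(b_i),1]\to\RR$ be continuous and strictly monotonic. Suppose that:
\begin{enumerate}
\item each $h_i$ is $G_i$-concave on $C$;
\item each $F_i\circ G_i^{-1}$ is $\hat G_i$-concave on the range of $G_i$;
\item $\Psi(y):=\mathcal C(\hat G_1^{-1}(y_1),\dots,\hat G_m^{-1}(y_m))$ is quasi-concave on the product of the ranges of the $\hat G_i$.
\end{enumerate}
Then $M(p)$ is convex for $p>p^*:=\max_iF_i(b_i)$. It is also convex for $p=p^*$ if all the $F_i$ are strictly increasing.
\end{theorem}

\begin{proof}
After changes of sign, which preserve the assumptions, all $G_i$ and $\hat G_i$ are increasing. Lemma~\ref{lem:comp}, applied to $F=\hat G_i\circ F_i$ and $Q=h_i$, shows that $u_i:=\hat G_i\circ F_i\circ h_i$ is concave on $C$. Since $\Psi$ is quasi-concave and nondecreasing in each variable, $\phi=\Psi(u_1,\dots,u_m)$ is quasi-concave on $C$.

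If $x\in M(p)$, then $F_i(h_i(x))\ge\phi(x)\ge p$ for every $i$. In both cases of the statement this forces $h_i(x)\ge b_i$. Thus $M(p)=\{x\in C:\phi(x)\ge p\}$, which is convex.
\end{proof}

\section{Two examples}\label{sec:examples}

We first compare the two thresholds of Theorem~\ref{thm:main}, then show that the lower one cannot be improved in general. In both examples $\xi=Z$, and the sets $K(x)$ are convex and contain $0$. Assumption~3 therefore holds with $\dnd=1$ and $p_0=\frac12$.

\begin{example}[A Student vector]
Let $\xi$ be a standard bivariate Student vector with four degrees of freedom, so that $F_\R(t)=1-(1+t^2/4)^{-2}$. Take
\[
g(x,z)=w_1(x)|z_1|+w_2(x)|z_2|-1
\]
with $w_1,w_2$ positive and convex. Then $1/\rho(x,v)=w_1(x)|v_1|+w_2(x)|v_2|$ is convex in $x$. The derivative of $y\mapsto F_\R(1/y)$ is $-\big(4y/(1+4y^2)\big)^3$, which decreases on $(0,\frac12]$. Theorem~\ref{thm:main} thus applies with $t^*=2$, with $G_v(t)=1/t$ on $[2,\infty)$, and with $C=\{x:w_1(x)^2+w_2(x)^2\le\frac14\}$. It gives convexity for
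\[
p\ge H(2)=\frac12+\frac{5\sqrt2}{16}\approx0.942 .
\]
In comparison, $\delta(q)=\sin(\pi q)$ here, and the smallest value of \eqref{eq:old} is numerically about $0.969$, reached near $q=0.31$.\hfill\qedsymbol
\end{example}

\begin{example}[The assumptions allow no lower threshold]\label{ex:sharp}
Let $Z$ have an everywhere positive density, and fix $t^*>0$ and $\bar p\in[\frac12,H(t^*))$. Choose $r\in(0,t^*)$ and $T>0$ such that $\prb[Z_1\le r,\ |Z_2|\le T]>\bar p$. Write $a_+=\max(a,0)$ and, for $x\in X=\RR$, define
\[
g(x,z)=\big(z_1-r,\ \ (z_2-T)_+(z_2-T-x),\ \ (-z_2-T)_+(-z_2-T+x)\big).
\]
This map is continuous, it is affine in $x$, and
\[
K(x)=\{z: z_1\le r,\ -T-(-x)_+\le z_2\le T+x_+\}.
\]
Since $\rho(x,e_1)=r<t^*$ for every $x$, assumptions 1 and~2 hold vacuously with $C=\emptyset$. Yet $\phi(-1)=\phi(1)>\phi(0)>\bar p$, so $M(p)$ is not convex at the level $p=\phi(1)>\bar p$. Hence, for $\dnd=1$, the value $H(t^*)$ in \eqref{eq:new} cannot be replaced by any smaller number depending only on $t^*$ and the law of $Z$.\hfill\qedsymbol
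\end{example}

\section*{Concluding Remarks}

Eventual convexity for elliptical distributions follows from two facts: an average of concave functions is concave, and the convex hull of a set of large probability contains a ball. The authors of \cite{LAMR} ask how to narrow the gap between the guaranteed threshold and the observed one. Formula \eqref{eq:new} removes the part of that gap caused by the half-space estimate. For a particular $g$ the true threshold may still be much lower. By Example~\ref{ex:sharp}, at least when $\dnd=1$ and the density is positive, proving this requires information beyond the assumptions of Theorem~\ref{thm:main}.

\end{document}
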